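\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\M}{\mathsf M}
\newcommand{\N}{\mathsf N}
\newcommand{\Dp}{\Delta^{\rm priv}}
\DeclareMathOperator{\supp}{supp}

\title{Multivariate R\'enyi divergences characterise multi-lottery betting
with private side information up to a sharp logarithmic gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ducuara, Haapasalo and Takakura expressed the value of $d$ lotteries on a horse
race through a multivariate R\'enyi divergence, assuming that all bets use the
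same side information and that the risk-aversion vector $\ul R$ lies in one of
two regions. Working with finite alphabets, we give each lottery its own side
information and let $\ul R$ be arbitrary. When the $R_k$ lie on both sides of
$1$, the value is that of a zero-sum game, and the R\'enyi formula is used with
orders of mixed sign. If $\sum_k\max\{1-R_k,0\}\le1$, the logarithmic value
equals an optimised R\'enyi quantity, even in arbitrary compact convex markets.
For general $\ul R$ and a race with $n$ horses, the minimum of such quantities
over a polytope gives the logarithmic value up to
$\rho(\ul R)\log n+O(\log\log n)$, where $\rho(\ul R)$ is the total variation
radius of the polytope. The coefficient $\rho(\ul R)$ is optimal for every
$\ul R$. The same minimum is the exact growth rate over independent repetitions,
when all side information arrives before the bets are placed. Finally, we answer
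a question of the same authors in the negative: in any general probabilistic
theory with at least two states, their state betting monotones of a fixed order
are not complete.
\end{abstract}

\section{Introduction}

Expected utility theory ranks uncertain prospects by the mean of a utility
function \cite{vNM}. For bets on a horse race, this ranking is governed by
information measures. Kelly found that logarithmic utility leads to relative
entropy and mutual information \cite{Kelly}. Isoelastic utilities lead to R\'enyi
divergences \cite{Soklakov,BLP}. Bleuler, Lapidoth and Pfister also identified the
conditional divergence that accounts for side information \cite{BLP}, and Ducuara
and Skrzypczyk carried the theory over to quantum states \cite{DS}.

The multivariate R\'enyi divergences compare several distributions at once, and
they control majorisation in large samples \cite{Farooq}. Ducuara, Haapasalo and
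Takakura \cite{DHT} gave them a meaning in betting. Their gambler plays $d$
lotteries on one race, with risk aversion $R_k$ towards lottery $k$. For fair
odds, the optimal logarithmic certainty equivalent is a multivariate R\'enyi
divergence, or a conditional one if there is side information. Their theorem has
two hypotheses. All $d$ bets must be based on the \emph{same} side information,
and
\begin{equation}\label{eq:old}
\text{(i) } R_k\ge1\ \text{for all }k,\qquad\text{or}\qquad
\text{(ii) } 0<R_k<1\ \text{for all }k\ \text{and}\ \sum_kR_k>d-1 .
\end{equation}
Later work has developed the axiomatic theory of multivariate divergences and
conditional entropies \cite{Haapasalo,Balsubramani,RHT}. We know of no published
work that lifts either hypothesis for $d\ge2$.

In this work we lift both. Each lottery is run by a player who sees only a
private signal, and the risk-aversion vector is arbitrary. In combination, these
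two changes create a coordination problem. Players who tolerate risk want to
concentrate their stakes on the same horses, but they hold different beliefs. The
optimisation is then not convex in general, and the value need not be
multiplicative over independent races. We determine when an exact R\'enyi formula
survives, and by how much it can fail when it does not.

Some related problems have been studied. Convex duality for a single good in an
incomplete market is classical \cite{KS}. Our exact formula is a multi-lottery
version of it, and is close to the duality for geometric means of positive
operators in \cite{CHV}. Its proof uses the entropic method of \cite{CC}.
Zero-sum betting on relative wealth appears in \cite{BellCover}, and adversarial
Kelly gambling with separate signals in \cite{ARO}. At the risk-neutral point
$\ul R=0$, with constant odds, our game is classical local simultaneous state
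discrimination. Majenz et al.\ showed that its value is not multiplicative
\cite{MOST}, and Escol\`a-Farr\`as et al.\ found its growth rate for a class of
two-player games defined by a channel \cite{EHOST}. A risk-neutral player never
needs to spread a bet. Our subject is the dependence on $\ul R$, which is decided
by the competition between hedging and coordination.

\subsection{Organisation and summary of results}

Section~\ref{s:div} defines a conditional multivariate R\'enyi quantity with one
conditioning variable per lottery. Section~\ref{s:games} describes the games.
In Section~\ref{s:exact} we obtain an exact formula for arbitrary markets when
$\sum_k\max\{1-R_k,0\}\le1$ (Result~\ref{r:1}). Section~\ref{s:all} contains the
main theorem, Result~\ref{r:2}. It bounds the value of a single race from both
sides for every $\ul R$, with a gap that is optimal to leading order. In
Section~\ref{s:many} we show that the gap per race vanishes under repetition, and
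we give one strategy that is optimal up to polynomial factors for all
non-negative monotone utilities (Result~\ref{r:3}). Section~\ref{s:gpt} settles
the completeness question of \cite{DHT} (Result~\ref{r:4}). Section~\ref{s:end}
concludes, and the appendices contain the proofs.

\section{Multivariate R\'enyi divergences with private conditioning}\label{s:div}

\subsection{Notation}

All alphabets are finite and $\log$ is the natural logarithm. We abbreviate
``probability mass function'' to PMF. A \emph{weight} is a non-negative function
that is not identically zero. We write $\|f\|_a=(\sum f^a)^{1/a}$ for
$0<a<\infty$, and $\|f\|_\infty=\max f$. For a PMF $T$ and a weight $q$, let
$D(T\|q)=\E_T\log(T/q)$. The Shannon entropy of $T$ is $H(T)$, and $H_T$ denotes
entropies of random variables under $T$.

For $\ul\theta\in\R^d$ put $\theta_+=\sum_k\max\{\theta_k,0\}$. We call
$\ul\theta$ \emph{admissible} if $\theta_+\le1$. Factors with exponent zero are
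omitted from products.

\subsection{Unconditional and conditional quantities}

For orders $\ul\alpha=(\alpha_0,\dots,\alpha_d)$ summing to one, with
$\alpha_0>0$ and $\alpha_0\ne1$, we write
\[
D_{\ul\alpha}(p,q_1,\dots,q_d)=\frac1{\alpha_0-1}
\log\sum_\omega p(\omega)^{\alpha_0}\prod_{k=1}^dq_k(\omega)^{\alpha_k}.
\]
This is the divergence of \cite{Farooq}, with $\alpha_0$ in place of
$\max_k\alpha_k$ in the prefactor, as in the proofs of \cite{DHT}. It is
convenient to use a rescaled form that includes the limiting cases.

\begin{definition}[\emph{Unconditional quantity}]
Let $\ul\theta$ be admissible and put $s=\sum_k\theta_k\le1$. For a weight $p$ and
positive functions $q_1,\dots,q_d$, define
\[
\Delta_{\ul\theta}(p,q_1,\dots,q_d)
=\log\Big\|\,p\prod_kq_k^{-\theta_k}\Big\|_{1/(1-s)} .
\]
\end{definition}

For $s\notin\{0,1\}$ we have $\Delta_{\ul\theta}=sD_{\ul\alpha}$, where
$\alpha_0=1/(1-s)$ and $\alpha_k=-\theta_k\alpha_0$. For $s=1$ we obtain a
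tropical divergence of \cite{Farooq}. If the $\theta_k$ have mixed signs, the
orders lie outside the data processing region of \cite{Farooq}, and we use the
same formula.

Now let $\Omega=\mc X\times\mc G_1\times\dots\times\mc G_d$, and fix PMFs
$p^{(1)},\dots,p^{(d)}$ on $\mc X$ with full support. Let $\mc Q_k$ be the convex
set of PMFs on $\Omega$ with full support under which $X$ has law $p^{(k)}$ and is
independent of $G_k$.

\begin{definition}[\emph{Conditional quantity}]
For an admissible $\ul\theta$ and a weight $p$ on $\Omega$, define
\[
\Dp_{\ul\theta}(p)=
\inf_{q_k\in\mc Q_k:\,\theta_k>0}\ \sup_{q_k\in\mc Q_k:\,\theta_k<0}
\Delta_{\ul\theta}(p,q_1,\dots,q_d).
\]
\end{definition}

In betting terms, $\mc Q_k$ consists of the models in which bookmaker $k$ is right
about the race and signal $k$ is worthless. When the $\theta_k$ share a sign,
$\Dp_{\ul\theta}(p)/s$ is the infimum of the multivariate divergence between $p$
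and $d$ such models.

\begin{prop}[\emph{Variational formula and additivity}]\label{p:var}
For admissible $\ul\theta$,
\begin{equation}\label{eq:var}
\Dp_{\ul\theta}(p)=\max_T\Big\{-D(T\|p)
-\sum_k\theta_k\big[\E_T\log p^{(k)}(X)+H_T(X|G_k)\big]\Big\},
\end{equation}
where $T$ runs over PMFs supported in $\supp p$. The expression in braces is
concave in $T$. Moreover, $\Dp_{\ul\theta}$ is additive under tensor products of
the data $(p,p^{(1)},\dots,p^{(d)})$.
\end{prop}

The proof is in Appendix~\ref{a:dual}.

\section{Multi-lottery betting games with private side information}\label{s:games}

An outcome $\omega\in\Omega$ is drawn from a PMF $p$. Player $k$ chooses a wealth
function $w_k$ from a \emph{market} $\mc W_k$. By a market we mean a compact
convex subset of $[0,\infty)^\Omega$ that contains a strictly positive function.
This covers cash holdings, stake limits, portfolios of stocks, and lotteries on
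different events. The \emph{state prices} of a market are
\[
\mc Q(\mc W)=\Big\{q\in(0,\infty)^\Omega:\ \sum_\omega q(\omega)w(\omega)\le1
\text{ for all }w\in\mc W\Big\}.
\]

Given $\ul R\in\R^d$, put $c_k=1-R_k$. A lottery with $R_k=1$ does not enter the
payoff below, so we discard it. Write
\[
K_\pm=\{k:\pm c_k>0\},\qquad c_\pm=\sum_{k\in K_\pm}|c_k|,\qquad c=c_+-c_- .
\]
Player $k$ has utility $c_k^{-1}\prod_lw_l^{c_l}$. This increases in $w_k$ and
has relative risk aversion $R_k$ in that variable. Hence the players in $K_+$ want
the product to be large, and those in $K_-$ want it to be small. The \emph{value}
of the game is
\begin{equation}\label{eq:V}
V=\inf_{w_k\in\mc W_k:\,k\in K_-}\ \max_{w_k\in\mc W_k:\,k\in K_+}\
\E_p\prod_kw_k^{c_k},
\end{equation}
where the infimum is over wealth functions that are positive on $\supp p$.

For $c\ne0$, the isoelastic certainty equivalent of \cite{DHT} is
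$w^{\rm ICE}=(\E_p\prod_kw_k^{c_k})^{1/c}$. If the $c_k$ share a sign, as they do
under \eqref{eq:old}, the players have a common goal and
\[
\max\log w^{\rm ICE}=c^{-1}\log V .
\]
Otherwise \eqref{eq:V} describes a zero-sum game between two teams, in which $K_-$
commits first.

Our main example is a \emph{horse race with private side information}. Here
$\Omega=\mc X\times\mc G_1\times\dots\times\mc G_d$, and $n=|\mc X|$ is the number
of horses. The joint PMF $p$ of the winner $X$ and the signals
$G=(G_1,\dots,G_d)$ is arbitrary. Player $k$ sees $G_k$, bets according to a
conditional PMF $b_k$, and receives
\[
w_k=b_k(X|G_k)\,o_k(X),
\]
where the odds $o_k$ are positive. We take the odds to be fair, so that
$o_k=1/p^{(k)}$ for a PMF $p^{(k)}$. General odds only subtract
$\sum_kc_k\log F_k$ from $\log V$, where $F_k=\sum_x1/o_k(x)$ and
$p^{(k)}=1/(F_ko_k)$. The games of \cite{DHT} are those with $G_1=\dots=G_d$.

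We shall also consider \emph{no-signalling strategies}. In these the bets are
random and conditionally independent of $X$ given $G$, and the law of bet $k$
given $G$ depends only on $G_k$. Strategies that use shared randomness or
entanglement are of this kind.

\section{An exact formula for arbitrary markets}\label{s:exact}

We begin with the range in which the R\'enyi formula holds without error. Call
$w\in\mc W$ \emph{log-optimal} for a PMF $T$ if it maximises $\E_T\log w$.

\begin{result}[\emph{Value and optimal strategies for admissible risk aversion}]
\label{r:1}
Suppose that $c_+\le1$. For arbitrary markets,
\begin{equation}\label{eq:r1}
\log V=\inf_{q_k\in\mc Q(\mc W_k):\,k\in K_+}\
\sup_{q_k\in\mc Q(\mc W_k):\,k\in K_-}\Delta_{\ul c}(p,q_1,\dots,q_d).
\end{equation}
For a horse race with private side information, $\log V=\Dp_{\ul c}(p)$.

Suppose further that $c_+<1$ and $c\ne0$. Then there is a PMF $T^*$ with
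$\supp T^*=\supp p$ and the following property. Let $w_k^*\in\mc W_k$ be
log-optimal for $T^*$. For all $w_k\in\mc W_k$ that are positive on $\supp p$,
\begin{equation}\label{eq:dec}
\log w^{\rm ICE}=\frac{\log V}{c}-D_{(1-c,\,c_1,\dots,c_d)}(T^*,r_1,\dots,r_d),
\qquad r_k=\frac{T^*w_k}{w_k^*}.
\end{equation}
Each $r_k$ has total mass at most one, and $(w_k^*)_k$ is a saddle point of
\eqref{eq:V}.
\end{result}

The proof is in Appendix~\ref{a:r1}. The condition $c_+\le1$ contains both regions
in \eqref{eq:old}, their boundary, and risk vectors of mixed type. In a horse
race, the optimal bets in the second part are $b_k=T^*_{X|G_k}$. Every player
therefore acts as a Kelly gambler under one common distorted belief. With side
information, Result~2 of \cite{DHT} bounds the certainty equivalent of a general
strategy from above. Equation~\eqref{eq:dec} gives it exactly, and the loss is
itself a multivariate R\'enyi expression.

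\begin{corollary}[\emph{Data processing for each signal}]
Let $c_+\le1$. Postprocessing $G_k$ cannot increase $\Dp_{\ul c}(p)$ if
$k\in K_+$, and cannot decrease it if $k\in K_-$.
\end{corollary}

Indeed, a player who sees $G_k$ can average any bet based on the processed signal
over the processing channel. By Jensen's inequality this can only help that
player, since $b^{c_k}$ is concave for $0<c_k\le1$ and convex for $c_k<0$.

\section{Horse races with arbitrary risk aversion}\label{s:all}

When $c_+>1$, the vector $\ul c$ is not admissible. We replace it by the polytope
\[
\Theta=\Big\{\ul\theta:\ \theta_k=c_k\ (k\in K_-),\quad
0\le\theta_k\le c_k\ (k\in K_+),\quad\theta_+=\min\{1,c_+\}\Big\}.
\]
For $\ul\theta\in\Theta$ put $p_{\ul\theta}=p\prod_ko_k^{c_k-\theta_k}$, and define
\[
\Gamma=\min_{\ul\theta\in\Theta}\Dp_{\ul\theta}(p_{\ul\theta}),\qquad
\rho(\ul R)=\min_{\ul\theta\in\Theta}\max_{\ul\theta'\in\Theta}
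\frac12\sum_k|\theta_k-\theta_k'| .
\]
Thus $\rho(\ul R)$ is the radius of $\Theta$ in total variation. It vanishes
exactly when $\Theta$ is a point, that is, when $c_+\le1$ or $|K_+|\le1$.

\begin{result}[\emph{Sharp characterisation for every risk-aversion vector}]
\label{r:2}
Let $\ul R\in\R^d$ and put $L_n=6^{c_+}\log_2(2n)$.
\begin{enumerate}
\item[(a)] Every race with $n$ horses and private side information satisfies
\begin{equation}\label{eq:r2}
\Gamma-\rho(\ul R)\log n-\log L_n\ \le\ \log V\ \le\ \Gamma .
\end{equation}
The upper bound also holds if the players in $K_+$ may use no-signalling
strategies.
\item[(b)] If $\rho(\ul R)=0$, then $\log V=\Gamma$ for every such race.
\item[(c)] For every $n$ there is a race with $n$ horses such that
\[
\log V\le\Gamma-\rho(\ul R)\log n+d\log2 .
\]
\end{enumerate}
\end{result}

The proof is in Appendix~\ref{a:r2}. The bounds do not depend on the odds, on $p$,
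or on the sizes of the signal alphabets. They show that, for fixed $\ul R$, the
supremum of $\Gamma-\log V$ over races with $n$ horses is
$\rho(\ul R)\log n+O(\log\log n)$. For two lotteries with $0\le R_1,R_2<1$, we
have $\rho=\max\{1-R_1-R_2,0\}/2$. If all $R_k\le0$, then $\Theta$ is the simplex
and $\rho=1-1/d$.

The lower bound in \eqref{eq:r2} comes from a \emph{random shortlist}. The players
agree in advance on a random set of horses, and each hedges only within that set.
A sparse list is unlikely to contain the winner, but this risk is paid once,
whereas every player gains from having fewer horses to cover. The construction
adapts random binning \cite{SW} and correlated sampling \cite{KT}.

The gap is caused by the difference between the signals. Without that difference
there is a closed formula for all $\ul R$.

\begin{corollary}[\emph{Common side information}]\label{c:common}
If $G_1=\dots=G_d$, then for every $\ul R\in\R^d$,
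\[
V=e^\Gamma=\sum_{g\in\mc G_1}\Big\|\,p_{XG_1}(\cdot,g)\prod_ko_k^{c_k}\Big\|_a,
\qquad a=\frac1{1-\min\{1,c_+\}+c_-}\in(0,\infty].
\]
\end{corollary}

Under \eqref{eq:old} we have $a=1/(1-c)=\alpha_0$. Then $c^{-1}\log V$ is the
conditional divergence $D_{\ul\alpha,\alpha_0}$ of \cite{DHT}, in our
normalisation, and we recover the optimal values found there.

\section{Repeated races and a universal strategy}\label{s:many}

Consider $m$ independent copies of a race. Each player first sees their own $m$
signals and then bets on the sequence of winners, at the product of the odds. Let
$V_m$ be the value of this game.

Bets that link independent races can be profitable. Take $R_1=R_2=1/4$ and two
races with uniformly distributed winners and constant odds. Tell player 1 the
first winner and player 2 the second. Apart from the constant factor due to the
odds, each race alone is worth $n^{-3/4}$, so separate play yields $n^{-3/2}$. If
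both players stake everything on the same horse winning twice, they obtain
$n^{-1}$. This device is familiar from parallel repetition \cite{Feige}. The next
result shows that linked bets recover the whole gap in Result~\ref{r:2}.

\begin{result}[\emph{Growth rate and universality}]\label{r:3}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\ul R\in\R^d$ and every race with private side information,
\[
m\Gamma-O(\log m)\le\log V_m\le m\Gamma\qquad(m\to\infty),
\]
where the implied constant depends on the race and on $\ul R$. The players in
$K_+$ attain the lower bound with a shared-randomness strategy that depends only
on $m$ and the alphabets.
\item[(b)] Let $\widehat W\in[0,\infty)^d$ be the wealth vector when all $d$
players use that strategy. Let $W$ be the wealth vector under any no-signalling
strategy. Then, for every $p$, all odds, and every
$U\colon[0,\infty)^d\to[0,\infty)$ that is measurable and non-decreasing in each
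variable,
\[
\E\,U(W)\le2d\,(1+m\log_2n)\;\E\,U\big(12d\,(m+1)^{|\Omega|}\,\widehat W\big).
\]
\end{enumerate}
\end{result}

The proof is in Appendix~\ref{a:r3}. Part (b) is in the spirit of universal
portfolios with side information \cite{CO}, and it requires no isoelastic form for
the utility. Combining part (a) with Result~\ref{r:2}(b),(c) and
Proposition~\ref{p:var} gives the following.

\begin{corollary}[\emph{Exact range of validity}]
For $\ul R\in\R^d$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\sum_k\max\{1-R_k,0\}\le1$, or at most one $R_k$ is smaller than $1$;
\item[(ii)] $\log V=\Gamma$ for every race with private side information;
\item[(iii)] $V_m=V^m$ for every such race and every $m$.
\end{enumerate}
\end{corollary}

In particular, outside the range (i), no quantity that is additive under tensor
products can equal $\log V$ for all races.

\section{State betting games and complete sets of monotones}\label{s:gpt}

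We use finite-dimensional general probabilistic theories (GPTs) as in \cite{DHT}.
The states form a compact convex set. Effects are all the affine functions on it
with values in $[0,1]$, and $u$ is the unit effect. A measurement $\M=\{e_i\}$ is
a finite family of effects with sum $u$. In a state betting game, a state is drawn
from an ensemble $\Lambda=\{p(x),\omega_x\}$ and measured, and all bets on $x$ may
use the outcome.

Suppose that the $c_k$ share a sign. By Corollary~\ref{c:common}, the value is
\begin{equation}\label{eq:VM}
V(\M)=\sum_i\big\|\big(\mu_x\,e_i(\omega_x)\big)_x\big\|_a,\qquad
\mu_x=p(x)\prod_ko_k(x)^{c_k},
\end{equation}
where $a=1/(1-c)$ if $c<1$ and $a=\infty$ if $c\ge1$. Put
\[
\mc D_{\ul R}(\M,\Lambda,\vec o\,)=\frac1c\log\frac{V(\M)}{V(\{u\})}.
\]
Postprocessing $\M$ cannot increase this quantity, by Minkowski's inequality and
its reverse. The resource measures in Result~4 of \cite{DHT} are of this form,
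with $c<1$ and $a=\alpha_0$.

A family of monotones is \emph{complete} if, whenever each of them is at least as
large on $\M$ as on $\N$, the measurement $\N$ is a postprocessing of $\M$. The
final section of \cite{DHT} asks whether one fixed order gives a complete family
as the ensemble and the odds vary.

\begin{result}[\emph{Completeness of state betting monotones}]\label{r:4}
Consider a GPT with at least two states. Let $\mc R$ be a non-empty set of
risk-aversion vectors, in each of which the $c_k$ share a sign. The family
$\{\mc D_{\ul R}(\cdot,\Lambda,\vec o\,):\ul R\in\mc R,\ \Lambda,\ \vec o\,\}$ is
complete if and only if
\[
\sup_{\ul R\in\mc R}\ \sum_k(1-R_k)\ge1 .
\]
\end{result}

The proof is in Appendix~\ref{a:r4}. The answer to the question is therefore
negative for every order with $\alpha_0\ne1$ allowed in \cite{DHT}. This is so
already for a classical bit or a qubit, and even if all orders with $\alpha_0$
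below a given bound are used together. The counterexample compares an erasure with
a symmetric noise, as in the standard separation of the less noisy and degraded
orders of channels \cite{Nair}.

\section{Summary and outlook}\label{s:end}

We have extended the R\'enyi description of multi-lottery betting to private side
information and arbitrary risk-aversion vectors. The polytope $\Theta$ controls
the answer. Minimising over it gives the growth rate of repeated races, and its
radius gives the leading term of the worst-case error for a single race.

We have not determined whether the term $O(\log\log n)$ in Result~\ref{r:2} can be
reduced. For $c_+>1$, our arguments also rely on all lotteries being placed on the
same race, and on the signals being classical. It would be interesting to treat
general markets in that range, and players who choose measurements on separate
quantum systems.

\appendix

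\section{Duality for markets and proof of Proposition~\ref{p:var}}\label{a:dual}

We use two standard facts. The Gibbs principle states that, for a weight $f$ and
$a\in(0,\infty]$,
\begin{equation}\label{eq:gibbs}
\log\|f\|_a=\max_T\{\E_T\log f+H(T)/a\}.
\end{equation}
Sion's theorem \cite{Sion} implies that
$\inf_y\max_TF(T,y)=\max_T\inf_yF(T,y)$ if $F$ is finite, continuous in each
variable, concave in $T$ on a compact convex set, and convex in $y$ on a convex
set.

For a market $\mc W$, let $I(T)=\max_{w\in\mc W}\E_T\log w$. The first lemma is
the usual duality for log-optimal portfolios \cite{BellCover,KS}.

\begin{lemma}\label{l:kelly}
We have $I(T)=\inf_{q\in\mc Q(\mc W)}D(T\|q)$. The function $I$ is continuous and
convex, and $I+H$ is concave. If $w^*$ is log-optimal for $T$, then
$\E_T[w/w^*]\le1$ for all $w\in\mc W$.
\end{lemma}

\begin{proof}
For $w\in\mc W$ and $q\in\mc Q(\mc W)$, Jensen's inequality gives
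$\E_T\log(wq/T)\le\log\sum wq\le0$. Hence $I(T)\le D(T\|q)$.

A log-optimal $w^*$ exists by compactness, and it is positive on $\supp T$.
Differentiating along the segment from $w^*$ to $w$ gives $\E_T[w/w^*]\le1$. Let
$q^*=T/w^*$ on $\supp T$ and $q^*=0$ elsewhere, and fix $q_0\in\mc Q(\mc W)$. For
$0<\epsilon<1$, the function $q=(1-\epsilon)q^*+\epsilon q_0$ lies in
$\mc Q(\mc W)$, and $D(T\|q)\le I(T)-\log(1-\epsilon)$. This proves the formula.

By the same mixing argument, $I$ is the supremum of the linear functions
$\E_T\log w$ over strictly positive $w\in\mc W$. So it is convex and lower
semicontinuous. Also, $I+H=\inf_q(-\E_T\log q)$ is concave and upper
semicontinuous. Hence $I$ is continuous.
\end{proof}

For markets $\mc W_1,\dots,\mc W_d$ with functions $I_k$, a weight $p$, and an
admissible $\ul\theta$, put
\[
\Phi(T)=-D(T\|p)+\sum_k\theta_kI_k(T).
\]
From now on, $T$ ranges over PMFs supported in $\supp p$. We can write
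\begin{equation}\label{eq:concave}
\Phi=(1-\theta_+)H+\E_T\log p+\sum_{\theta_k>0}\theta_k(I_k+H)
+\sum_{\theta_k<0}\theta_kI_k,
\end{equation}
and every term on the right is concave and continuous.

\begin{lemma}\label{l:minimax}
Let $\mc Q_k'$ be convex sets of positive functions such that
$\inf_{q\in\mc Q'_k}D(T\|q)=I_k(T)$ for all $T$. Then
\[
\inf_{q_k\in\mc Q_k':\,\theta_k>0}\ \sup_{q_k\in\mc Q_k':\,\theta_k<0}
\Delta_{\ul\theta}(p,q_1,\dots,q_d)
=\max_T\Phi(T)
=\inf_{w_k:\,\theta_k<0}\ \max_{w_k:\,\theta_k>0}
\log\sum_\omega p\prod_kw_k^{\theta_k},
\]
where the wealth functions range as in \eqref{eq:V}.
\end{lemma}

\begin{proof}
By \eqref{eq:gibbs},
$\Delta_{\ul\theta}=\max_T\{-D(T\|p)+\sum_k\theta_kD(T\|q_k)\}$. The supremum over
the $q_k$ with $\theta_k<0$ commutes with the maximum. It turns the expression in
braces into
\[
(1-\theta_+)H(T)+\E_T\log p-\sum_{\theta_k>0}\theta_k\E_T\log q_k
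+\sum_{\theta_k<0}\theta_kI_k(T).
\]
This is concave in $T$ and convex in the remaining $q_k$. Sion's theorem gives the
first equality.

Again by \eqref{eq:gibbs},
$\log\sum p\prod_kw_k^{\theta_k}=\max_T\{-D(T\|p)+\sum_k\theta_k\E_T\log w_k\}$.
Maximising over the $w_k$ with $\theta_k>0$ turns the expression in braces into
\[
(1-\theta_+)H(T)+\E_T\log p+\sum_{\theta_k>0}\theta_k(I_k+H)(T)
+\sum_{\theta_k<0}\theta_k\E_T\log w_k .
\]
This is concave in $T$ and convex in the remaining $w_k$. Sion's theorem gives the
second equality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:var}]
For the horse race market of player $k$,
\[
I_k(T)=\E_T\log o_k-H_T(X|G_k),\qquad
\mc Q(\mc W_k)=\Big\{q>0:\sum_{g_k}\max_xo_k(x)q_{XG_k}(x,g_k)\le1\Big\}.
\]
Clearly $\mc Q_k\subset\mc Q(\mc W_k)$. Given $q\in\mc Q(\mc W_k)$, choose a PMF
$\nu$ on $\mc G_k$ with $\nu(g_k)\ge\max_xo_k(x)q_{XG_k}(x,g_k)$. Multiplying $q$
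by $\nu(g_k)p^{(k)}(x)/q_{XG_k}(x,g_k)\ge1$ gives an element of $\mc Q_k$ that
dominates $q$. Hence $\inf_{q\in\mc Q_k}D(T\|q)=I_k(T)$. Lemma~\ref{l:minimax}
now gives \eqref{eq:var}, and \eqref{eq:concave} gives concavity.

By the chain rule, the expression in braces in \eqref{eq:var} equals
\begin{multline*}
\E_T\log\Big(p\prod_ko_k^{\theta_k}\Big)+(1-\theta_+)H_T(X,G)\\
+\sum_{\theta_k>0}\theta_k\big[H_T(G_k)+H_T(G|X,G_k)\big]
+\sum_{\theta_k<0}|\theta_k|H_T(X|G_k).
\end{multline*}
All entropies here have non-negative coefficients, and
$H(AA'|BB')\le H(A|B)+H(A'|B')$, with equality for product PMFs. For product data,
the maximum is therefore attained at a product PMF. This proves additivity.
\end{proof}

\section{Proofs of main results}

\subsection{Proof of Result~\ref{r:1}}\label{a:r1}

Apply Lemma~\ref{l:minimax} with $\ul\theta=\ul c$. The choice
$\mc Q_k'=\mc Q(\mc W_k)$ gives \eqref{eq:r1}, and the choice $\mc Q_k'=\mc Q_k$
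gives the statement for horse races. In both cases $\log V=\max_T\Phi(T)$.

Let $c_+<1$, and let $T^*$ maximise $\Phi$. Suppose that $T^*$ vanishes somewhere
on $\supp p$, and replace it by $(1-\epsilon)T^*+\epsilon p$. The first term of
\eqref{eq:concave} then grows by an amount of order $\epsilon\log(1/\epsilon)$.
The other terms lose at most $O(\epsilon)$, by concavity. This contradicts
maximality, so $\supp T^*=\supp p$. We now restrict all functions to this set.

By strict concavity of the logarithm, $w_k^*$ is unique. For $T$ near $T^*$, the
log-optimal wealth functions are bounded away from zero, because $\mc W_k$ is
bounded and $T$ and $I_k(T)$ are bounded below, the former by a positive constant.
Near $T^*$, the function $I_k$ is therefore the maximum of a compact family of
linear functions, with a unique maximiser at $T^*$. By Danskin's theorem it is
differentiable there, with gradient $\log w_k^*$.

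Stationarity of $\Phi$ says that $-\log(T^*/p)+\sum_kc_k\log w_k^*$ is constant.
Averaging over $T^*$ shows that the constant is $\Phi(T^*)=\log V$. Thus
$p\prod_k(w_k^*)^{c_k}=VT^*$, and
\[
\E_p\prod_kw_k^{c_k}=V\,\E_{T^*}\prod_k(w_k/w_k^*)^{c_k}
=V\sum_\omega(T^*)^{1-c}\prod_kr_k^{c_k}.
\]
Taking logarithms and dividing by $c$ gives \eqref{eq:dec}.

Lemma~\ref{l:kelly} gives $\sum_\omega r_k=\E_{T^*}[w_k/w_k^*]\le1$. The function
$\prod_{k\in K_+}z_k^{c_k}$ is concave and increasing, while
$\prod_{k\in K_-}z_k^{c_k}$ is convex and decreasing. By Jensen's inequality, the
payoff is at most $V$ if only players in $K_+$ deviate from $(w_k^*)_k$. It is at
least $V$ if only players in $K_-$ deviate. \qed

\subsection{Proof of Result~\ref{r:2} and Corollary~\ref{c:common}}\label{a:r2}

We first define the \emph{shortlist strategy} associated with given bets $b_k$.
Put
\[
\beta_k(x|g_k)=\max\{b_k(x|g_k),1/n\},\qquad
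\xi_k^{(j)}=\min\{1,2^j\beta_k\},\qquad J=\lfloor\log_2n\rfloor+1 .
\]
The players share an integer $j$, uniform on $\{0,\dots,J-1\}$. They also share a
set $C\subset\mc X$ that, given $j$, contains each horse independently with
probability $2^{-j}$. Player $k$ bets
\[
B_k(x|g_k)=\frac{\xi_k^{(j)}(x|g_k)\,\mathbf 1[x\in C]}{Z_k(g_k)},\qquad
Z_k(g_k)=\sum_{y\in C}\xi_k^{(j)}(y|g_k),
\]
and bets uniformly if $C$ is empty. The construction does not depend on $\ul R$.
For every fixed $x$ and $g_k$,
\begin{equation}\label{eq:Z}
\E[Z_k(g_k)\mid j,\ x\in C]\le1+\sum_y\beta_k(y|g_k)\le3 .
\end{equation}

\begin{lemma}\label{l:short}
For every $(x,g)\in\Omega$,
\[
\E\prod_{k\in K_+}B_k(x|g_k)^{c_k}\ \ge\ \frac1{L_n}\,
\min_{\ul\theta\in\Theta}\prod_{k\in K_+}\beta_k(x|g_k)^{\theta_k}.
\]
\end{lemma}

\begin{proof}
We omit the arguments, and all products run over $K_+$. The function
$\prod z_k^{-c_k}$ is convex and decreasing. By \eqref{eq:Z} and Jensen's
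inequality,
\begin{equation}\label{eq:j}
\E\Big[\prod B_k^{c_k}\,\Big|\,j\Big]\ge3^{-c_+}\,2^{-j}\prod\big(\xi_k^{(j)}\big)^{c_k}.
\end{equation}
We claim that there are $t\in[1/n,1]$ and $\ul\theta\in\Theta$ with
\begin{equation}\label{eq:t}
t\prod\min\{1,\beta_k/t\}^{c_k}=\prod\beta_k^{\theta_k}.
\end{equation}
If $c_+\le1$, take $t=1$ and $\ul\theta=\ul c$. Otherwise, list $K_+$ in
increasing order of $\beta_k$. Let $\ell$ be the first player at which the partial
sum of the $c_k$ is at least one, and take $t=\beta_\ell$. Set $\theta_k=c_k$ for
the players before $\ell$ and $\theta_k=0$ for those after $\ell$, and choose
$\theta_\ell$ so that $\theta_+=1$. Then $0\le\theta_\ell\le c_\ell$, and
\eqref{eq:t} holds.

With probability $1/J$, the shared integer is $j=\lfloor\log_2(1/t)\rfloor$. In
that case $t\le2^{-j}<2t$, so $\xi_k^{(j)}\ge\frac12\min\{1,\beta_k/t\}$. By
\eqref{eq:t}, the right side of \eqref{eq:j} is then at least
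$6^{-c_+}\prod\beta_k^{\theta_k}$. Finally, $J\le\log_2(2n)$.
\end{proof}

Put $\lambda=p\prod_ko_k^{c_k}$, so that the payoff of the race is
$\sum_\omega\lambda\prod_kb_k^{c_k}$. For $\ul\theta\in\Theta$ define
\[
V_{\ul\theta}=\inf_{b_k:\,k\in K_-}\ \max_{b_k:\,k\in K_+}
\sum_\omega\lambda\prod_kb_k^{\theta_k}.
\]
Since $\lambda\prod_kb_k^{\theta_k}=p_{\ul\theta}\prod_k(o_kb_k)^{\theta_k}$,
Lemma~\ref{l:minimax} gives $\log V_{\ul\theta}=\Dp_{\ul\theta}(p_{\ul\theta})$.
Hence $e^\Gamma=\min_{\ul\theta\in\Theta}V_{\ul\theta}$.

\medskip\noindent\emph{Part (a).}
Stakes lie in $[0,1]$, so $b_k^{c_k}\le b_k^{\theta_k}$ for $k\in K_+$. Thus
$V\le V_{\ul\theta}$ for all $\ul\theta\in\Theta$. For no-signalling bets $B_k'$,
H\"older's inequality gives
\[
\E\Big[\prod_{k\in K_+}B_k'(x)^{c_k}\,\Big|\,G=g\Big]
\le\E\Big[\prod_{k\in K_+}B_k'(x)^{\theta_k}\,\Big|\,G=g\Big]
\le\prod_{k\in K_+}\bar b_k(x|g_k)^{\theta_k},
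\]
where $\bar b_k(x|g_k)=\E[B'_k(x)|G=g]$ is an ordinary bet. So the same upper
bound holds.

For the lower bound, let $\ul\theta^*$ attain the minimum in the definition of
$\rho=\rho(\ul R)$. All vectors in $\Theta$ have the same sum, so
$\sum_k\max\{\theta_k-\theta_k^*,0\}\le\rho$ for $\ul\theta\in\Theta$. As
$1/n\le\beta_k\le1$, it follows that
\[
\min_{\ul\theta\in\Theta}\prod_{k\in K_+}\beta_k^{\theta_k}
\ge n^{-\rho}\prod_{k\in K_+}\beta_k^{\theta_k^*}
\ge n^{-\rho}\prod_{k\in K_+}b_k^{\theta_k^*}.
\]
Fix the bets of $K_-$, and let $(b_k)_{k\in K_+}$ be a best response for the
exponents $\ul\theta^*$. By Lemma~\ref{l:short}, the associated shortlist strategy
has expected payoff at least $n^{-\rho}V_{\ul\theta^*}/L_n$ for the exponents
$\ul c$. Some realisation of $(j,C)$ does at least as well. Therefore
$V\ge n^{-\rho}e^\Gamma/L_n$.

\medskip\noindent\emph{Part (b).}
If $c_+\le1$, then $\Theta=\{\ul c\}$ and $V=V_{\ul c}$. Otherwise $K_+=\{k\}$ for
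some $k$, and the single point of $\Theta$ has $\theta_k=1$. The objective
defining $V_{\ul\theta}$ is then linear in $b_k$, so it is maximised by a bet with
values in $\{0,1\}$. For such a bet $b_k^{c_k}=b_k$, and hence $V=V_{\ul\theta}$.

\medskip\noindent\emph{Part (c).}
For $S\subset K_+$, write $\theta(S)=\sum_{k\in S}\theta_k$ and
$\kappa(S)=\max_{\ul\theta\in\Theta}\theta(S)$. The total variation distance
between two points of $\Theta$ is $\max_S[\theta'(S)-\theta(S)]$. Hence
\begin{equation}\label{eq:rho}
\rho=\min_{\ul\theta\in\Theta}\max_{S\subset K_+}[\kappa(S)-\theta(S)].
\end{equation}
Let $X$ be uniform and let all odds equal $n$. Independently of $X$, draw
$S\subset K_+$ with probability $n^{\kappa(S)}/Z$, where
$Z=\sum_Sn^{\kappa(S)}$. Players in $S$ receive an erasure symbol $\bot$, and all
other players receive $X$.

The players in $K_-$ know the winner, so they can bring their factors $b_k^{c_k}$
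arbitrarily close to the least possible value $1$. Given $S$, choose
$\ul\theta\in\Theta$ with $\theta(S)=\kappa(S)\le1$. For any bets, H\"older's
inequality gives
\[
\E\Big[\prod_{k\in K_+}b_k^{c_k}\,\Big|\,S\Big]
\le\frac1n\sum_x\prod_{k\in S}b_k(x|\bot)^{\theta_k}
\le\prod_{k\in S}n^{-\theta_k}=n^{-\kappa(S)} .
\]
Summing over $S$, we obtain $V\le2^dn^c/Z$.

Now fix any $\ul\theta\in\Theta$. Let the informed players in $K_+$ stake
everything on $X$, and let the others bet uniformly. By \eqref{eq:rho},
\[
V_{\ul\theta}\ge\frac{n^c}{Z}\sum_Sn^{\kappa(S)-\theta(S)}\ge\frac{n^{c+\rho}}{Z}.
\]
Thus $e^\Gamma\ge2^{-d}n^\rho V$. \qed

\begin{proof}[Proof of Corollary~\ref{c:common}]
If $c_+\le1$, then $V=e^\Gamma$ by part (b). Let $c_+>1$ and $\ul\theta\in\Theta$.
Fix the common signal and the bets of $K_-$. For any $\mu\ge0$, H\"older's
inequality gives $\sum_x\mu(x)\prod_{k\in K_+}b_k(x)^{\theta_k}\le\max_x\mu(x)$.
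This bound is attained, also with the exponents $c_k$, when all players in $K_+$
stake everything on one maximiser of $\mu$. So $V=V_{\ul\theta}$ for all
$\ul\theta\in\Theta$, and again $V=e^\Gamma$.

In both cases $1-\sum_k\theta_k=1/a$. By \eqref{eq:var},
\[
\Gamma=\max_T\{\E_T\log\lambda+H_T(G_1)+H_T(X|G_1)/a\}.
\]
Apply \eqref{eq:gibbs} first to each $T_{X|G_1=g}$ and then to $T_{G_1}$.
\end{proof}

\subsection{Proof of Result~\ref{r:3}}\label{a:r3}

Put $P=(m+1)^{|\Omega|}$. Let $T$ be the type, that is, the empirical PMF, of a
sequence in $(\supp p)^m$. Fix a sequence $g_k^m$ of type $T_{G_k}$, and let $N_k$
be the number of sequences $x^m$ such that $(x^m,g_k^m)$ has type $T_{XG_k}$. The
standard estimates \cite[Ch.~2]{CK} say that there are at most $P$ types, and that
\begin{equation}\label{eq:types}
\Pr[\text{type }T]\ge P^{-1}e^{-mD(T\|p)},\qquad
P^{-1}e^{mH_T(X|G_k)}\le N_k\le e^{mH_T(X|G_k)} .
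\end{equation}
Given the type $T$ and the signals $g_k^m$, permutation symmetry shows that the
sequence of winners is uniform on $N_k$ possibilities. Hence the stake that player
$k$ places on the winning sequence satisfies
\begin{equation}\label{eq:stake}
\E[\text{stake of player }k\mid T]\le1/N_k .
\end{equation}
This also holds for no-signalling strategies, since their mean stakes form an
ordinary bet.

Let $\hat b_k$ divide the wealth equally among the conditional type classes of
$x^m$ given $g_k^m$, and uniformly within each class. Its value depends only on the
type of $(x^m,g_k^m)$, and $\hat b_k\ge1/(PN_k)$. The universal strategy is the
shortlist strategy associated with the bets $\hat b_k$, in the race with $n^m$
horses.

\medskip\noindent\emph{Part (a).}
By additivity in Proposition~\ref{p:var}, the quantity $\Gamma$ for the repeated
race equals $m\Gamma$. The upper bound thus follows from Result~\ref{r:2}(a).

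For the lower bound, define
\[
\Phi_{\ul\theta}(T)=-D(T\|p)+\sum_kc_k\E_T\log o_k-\sum_k\theta_kH_T(X|G_k).
\]
By Proposition~\ref{p:var}, this function is concave in $T$, and its maximum is
$\Dp_{\ul\theta}(p_{\ul\theta})$. It is affine in $\ul\theta$, so Sion's theorem
gives
\begin{equation}\label{eq:maxmin}
\Gamma=\max_T\min_{\ul\theta\in\Theta}\Phi_{\ul\theta}(T).
\end{equation}
Let $K_+$ use the universal strategy, fix any bets for $K_-$, and condition on a
type $T$. The odds contribute the factor $\exp(m\sum_kc_k\E_T\log o_k)$. For each
sequence of type $T$, Lemma~\ref{l:short} shows that the stakes of $K_+$
contribute, on average over the shortlist, at least
\[
\frac1{P\,L_{n^m}}\min_{\ul\theta\in\Theta}\prod_{k\in K_+}N_k^{-\theta_k}.
\]
By \eqref{eq:stake} and Jensen's inequality,
$\E[\prod_{k\in K_-}b_k^{c_k}\mid T]\ge\prod_{k\in K_-}N_k^{-c_k}$. Multiplying
these bounds and using \eqref{eq:types}, we get
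\[
\log V_m\ge m\min_{\ul\theta\in\Theta}\Phi_{\ul\theta}(T)
-(2+c_-)\log P-\log L_{n^m}.
\]
Choose a type $T$, supported in $\supp p$, that differs by at most $1/m$ in each
entry from a maximiser in \eqref{eq:maxmin}. The entropies change by
$O((\log m)/m)$ and the linear terms by $O(1/m)$, uniformly in $\ul\theta$. Since
$\log P$ and $\log L_{n^m}$ are $O(\log m)$, the claim follows.

\medskip\noindent\emph{Part (b).}
Condition on a type $T$. The odds $O_k$ of the winning sequence are then
constants. So are the numbers $\beta_k$ and $\xi_k^{(j)}$ of the universal
strategy, evaluated at that sequence. Here $J=\lfloor m\log_2n\rfloor+1$. Put
\[
U_j=U\big((2P\,O_k\,\xi_k^{(j)})_{k=1}^d\big),\qquad0\le j<J .
\]
Let $Y_k$ be the stake that the competing strategy places on the winning sequence.
By \eqref{eq:stake}, $\E[Y_k|T]\le P\beta_k$. The random variable
$\tau=\max\{1,\max_kY_k/(P\beta_k)\}$ lies in $[1,n^m]$. By Markov's inequality and
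the union bound, $\Pr[\tau\ge2^j|T]\le d\,2^{-j}$. If $2^j\le\tau<2^{j+1}$, then
\[
Y_k\le\min\{1,2^{j+1}P\beta_k\}\le2P\xi_k^{(j)}\qquad\text{for all }k .
\]
Hence $\E[U(W)|T]\le d\sum_{j<J}2^{-j}U_j$.

For the universal strategy, consider the event that the shared integer is $j$, the
winning sequence lies in $C$, and $Z_k\le6d$ for all $k$. By \eqref{eq:Z} and
Markov's inequality, this event has probability at least $2^{-j}/(2J)$. On it,
$\widehat W_k\ge O_k\xi_k^{(j)}/(6d)$ for all $k$. These events are disjoint for
different $j$, and $U\ge0$. Therefore
\[
\E[U(12dP\,\widehat W)|T]\ge\frac1{2J}\sum_{j<J}2^{-j}U_j
\ge\frac1{2dJ}\,\E[U(W)|T].
\]
Averaging over $T$ completes the proof. \qed

\subsection{Proof of Result~\ref{r:4}}\label{a:r4}

Suppose first that the supremum is at least one, and that every monotone in the
family is at least as large on $\M$ as on $\N$. Either $a=\infty$ for some
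$\ul R\in\mc R$, or $a\to\infty$ along a sequence in $\mc R$. Take constant odds
in \eqref{eq:VM}, and pass to the limit if necessary. This shows that the success
probability $\sum_i\max_xp(x)e_i(\omega_x)$ of state discrimination is at least as
large for $\M$ as for $\N$, for every ensemble. In any GPT, this condition implies
that $\N$ is a postprocessing of $\M$ \cite{SL,TR}.

Now suppose that the supremum is smaller than one. Then there is $A<\infty$ such
that $a\in(0,A]\setminus\{1\}$ for all $\ul R\in\mc R$. Since there are two
distinct states, there is a non-constant effect $e$. It is linearly independent of
$u$. Put $\gamma=2^{4A+5}$, $\delta=1/(8\gamma^2)$ and $\eta=\delta/2$, and define
\[
\M=\{\eta e,\ \eta(u-e),\ (1-\eta)u\},\qquad
\N=\big\{\tfrac12\big(u\pm\delta(2e-u)\big)\big\}.
\]
Expand effects in terms of $u$ and $e$. In any effect obtained by postprocessing
$\M$, the coefficient of $e$ is at most $\eta$. One effect of $\N$ has coefficient
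$\delta>\eta$. So $\N$ is not a postprocessing of $\M$.

Fix $\ul R\in\mc R$, an ensemble and odds. Put $z_x=2e(\omega_x)-1\in[-1,1]$. For
$t\in[-1,1]$, let
\[
f(t)=\big\|\big(\mu_x(1+tz_x)\big)_x\big\|_a,\qquad h=\frac f{a-1},\qquad
\sigma(t)=h(t)+h(-t)-2h(0).
\]
By \eqref{eq:VM}, $V(\M)=\frac\eta2[f(1)+f(-1)]+(1-\eta)f(0)$ and
$V(\N)=\frac12[f(\delta)+f(-\delta)]$. Thus
\begin{equation}\label{eq:diff}
\frac{V(\M)-V(\N)}{a-1}=\frac{\eta\,\sigma(1)-\sigma(\delta)}2 .
\end{equation}
For $|t|<1$, differentiating twice gives
\[
h''(t)=\frac12f(t)^{1-2a}\sum_{x,y}(\mu_x\mu_y)^a
\big[(1+tz_x)(1+tz_y)\big]^{a-2}(z_x-z_y)^2\ \ge0 .
\]
For $|t|\le\frac12$, the numbers $1+tz_x$ and $f(t)/f(0)$ lie in $[\frac12,2]$.
Since $|1-2a|+2|a-2|\le4A+5$, we have $h''(0)/\gamma\le h''(t)\le\gamma h''(0)$ on
this interval. From $\sigma(t)=\int_{-t}^t(t-|r|)h''(r)\,dr$ for $t\ge0$, we
obtain
\[
\sigma(\delta)\le\gamma\delta^2h''(0),\qquad
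\sigma(1)\ge\sigma(\tfrac12)\ge\frac{h''(0)}{4\gamma}.
\]
Hence $\sigma(\delta)\le4\gamma^2\delta^2\sigma(1)=\eta\,\sigma(1)$, so
\eqref{eq:diff} is non-negative. The numbers $c$ and $a-1$ have the same sign.
Therefore
$\mc D_{\ul R}(\M,\Lambda,\vec o\,)\ge\mc D_{\ul R}(\N,\Lambda,\vec o\,)$ for
every member of the family, and the family is not complete. \qed

\end{document}
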